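\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\PL}{\mathcal{P}_d}
\newcommand{\SC}{\mathcal{S}_d}
\newcommand{\K}{\mathcal{K}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}:}

\title{The Dimension Dependence of AdaGrad's Linear Rate\\
under PL Inequality and Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarti and Baranwal showed that coordinate-wise AdaGrad with a small stepsize converges linearly on smooth functions satisfying the Polyak-\L ojasiewicz (PL) inequality. Their rate depends on an unspecified bound $M$ on the denominators of the method. We determine how $M$ grows with the dimension $d$ in the worst case, at every fixed condition number larger than one. Below a sharp stepsize threshold, $M$ is bounded independently of $d$. Above it, $M$ is $\Theta(d)$ on PL functions. On strongly convex functions it lies between $d^{1-C/\log\log d}$ and $d\,e^{-c\sqrt{\log d}}$. Consequently, for a small stabilizer and any stepsize, there is a strongly convex function of condition number $1.01$ on which AdaGrad needs $d^{1-o(1)}$ iterations to divide the optimality gap by four. Gradient-descent needs one iteration. The bounds also separate the PL inequality from strong convexity by a factor that grows with $d$.
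\end{abstract}

\section{Introduction}

We study how the dimension affects the convergence of AdaGrad on the unconstrained problem
\begin{align}
\min_{x\in\R^d} f(x). \label{eq:opt}
\end{align}
If $f$ is smooth and satisfies the Polyak-\L ojasiewicz (PL) inequality, gradient-descent solves~\eqref{eq:opt} at a linear rate that does not involve $d$~\cite{karimi}. Chakrabarti and Baranwal~\cite{cb} established linear convergence of AdaGrad on the same class for small stepsizes, but left the coefficient of convergence unspecified. We ask how good this coefficient can be, and whether a larger stepsize can make it comparable to that of gradient-descent.

We fix constants $L>l>0$, write $\kappa=L/l$, and work under the assumptions of~\cite{cb}.

\begin{assumption}\label{a1}
$f$ attains a finite minimum value $f_*$.
\end{assumption}
\begin{assumption}\label{a2}
$f$ is twice differentiable and $\nabla f$ is $L$-Lipschitz in the Euclidean norm.
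\end{assumption}
\begin{assumption}\label{a3}
$\norm{\nabla f(x)}^2\ge 2l\,(f(x)-f_*)$ for every $x\in\R^d$.
\end{assumption}

Let $\PL$ be the class of functions satisfying Assumptions~\ref{a1}-\ref{a3}, and let $\SC\subset\PL$ consist of its $l$-strongly convex members.

We now recall the algorithm and what is known about it. Given a stepsize $h>0$, a stabilizer $\epsilon>0$ and $y_0=0$, AdaGrad~\cite{duchi,mcmahan} updates each coordinate $i$ by
\begin{align}
y_{k+1,i}=y_{k,i}+|\nabla_i f(x_k)|^2,\qquad
b_{k,i}=\sqrt{y_{k+1,i}}+\epsilon,\qquad
x_{k+1,i}=x_{k,i}-h\,\frac{\nabla_i f(x_k)}{b_{k,i}}. \label{eq:ada}
\end{align}
We denote the optimality gap and the largest denominator by
\[
\Delta_k=f(x_k)-f_*,\qquad M=\sup_{k,i}b_{k,i}.
\]
Theorem~1 of~\cite{cb} states that $\Delta_{k+1}\le\rho\Delta_k$ for some $\rho<1$, provided $h$ is below a threshold that is at most $2\epsilon^2/L$. The central step of its proof is that $M$ is finite, and the resulting $1-\rho$ is at most $2lh/M$. So the strength of this approach is decided by the size of $M$.

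For AdaGrad-Norm, which uses one denominator for all coordinates, the known bounds on the denominator do not involve $d$~\cite{ward,xie}. For~\eqref{eq:ada}, Traor\'e and Pauwels~\cite{traore} proved that $M$ is finite on smooth convex functions. Liu, Nguyen, Ene and Nguyen~\cite[Lemma~A.10]{liu} bounded the sum of the $d$ denominators, which gives $M=O(d)$ when the other parameters are fixed. To our knowledge, this is the best available bound even on $\SC$. It leaves open whether a single denominator can approach the bound on the whole sum.

The closest lower bound we know is that of Jiang, Maladkar and Mokhtari~\cite{jiang}, on the $\ell_1$-norm of the gradient for non-convex functions. Their examples are separable. On a separable function each coordinate runs a one-dimensional AdaGrad, so $M$ cannot grow with $d$ at a fixed initial gap. Besan\c con and Le~\cite{besancon} construct a convex $(L_0,L_1)$-smooth function on which coordinate-wise AdaGrad diverges, in a setting where Assumption~\ref{a2} is dropped. We know of no earlier lower bound that grows with $d$ at a fixed condition number.

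Our examples use the fact that many coordinates can overshoot together once $h>2\epsilon/L$. This raises the gap to order $dLh^2$ for a few iterations. The difficulty is to move this excess into very few coordinates, where AdaGrad removes it slowly. A PL function can do so in one stage, because a flat direction can record that the overshoot took place.

A strongly convex function has no flat direction, and we use an asymmetry of~\eqref{eq:ada} instead. A coordinate that follows a moving target can travel a distance of order $h\sqrt{T\log T}$ in $T$ iterations, but it needs order $T\log T$ iterations to return on its own. Hence a block of coordinates that returns in time $T$ can displace a smaller block that returns in time $T\log T$. Each such transfer retains a constant fraction of the gap, and only $O(\log d/\log\log d)$ transfers are needed. Chains of smoothly gated terms are a standard device in lower bounds, for example in~\cite{carmon}. Here the chain changes the time scale at every link.

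Our contributions are listed below. They hold for every fixed $\kappa>1$.
\begin{itemize}
\item On $\PL$, the worst-case $M$ is bounded independently of $d$ if $h<2\epsilon/L$, and is $\Theta(d)$ if $h>2\epsilon/L$ (Theorems~\ref{thm:up} and~\ref{thm:pl}).
\item Our main result is that, for $h>2\epsilon/L$, a function in $\SC$ can have $M\ge d^{1-C/\log\log d}Lh$. The gap then stays above $d^{1-o(1)}Lh^2$ for $d^{1-o(1)}$ iterations, however small the initial gap is (Theorem~\ref{thm:sc}).
\item On $\SC$, we improve the upper bound from $O(d)$ to $O(d\,e^{-c\sqrt{\log d}})$ (Theorem~\ref{thm:up}). So the $o(1)$ above cannot be removed.
\item The same bounds govern the number of iterations needed to divide the gap by four when the stepsize is tuned optimally (Theorem~\ref{thm:tuned}).
\end{itemize}

Our results concern AdaGrad with exact gradients. The hard functions depend on $h$ and $\epsilon$, and they are not quadratic. The constants in Theorem~\ref{thm:sc} are very large, so that result is an asymptotic one.

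\section{Upper bounds for AdaGrad}

All proofs use the following rescaling. For $\lambda>0$, the points $x_k/h$ are the AdaGrad iterates of the function $x\mapsto f(hx)/(\lambda h^2)$, with stepsize $1$ and stabilizer $\epsilon/(\lambda h)$. The constants $L,l$ are divided by $\lambda$, and the denominators by $\lambda h$.

So let $h=1$, and consider one coordinate, with value $x_k$, partial derivative $g_k$, denominator $b_k$ and step $s_k=-g_k/b_k$. We put $b_{-1}=\epsilon$. Note that $|s_k|<1$ and $g_k^2/b_k=|g_ks_k|=b_ks_k^2$. If $g_k\ne0$ then $b_k-b_{k-1}=g_k^2/(\sqrt{y_{k+1}}+\sqrt{y_k})$, so
\begin{align}
\tfrac12|g_ks_k|\le b_k-b_{k-1}\le 2|g_ks_k|\qquad\text{whenever } b_k\ge2\epsilon. \label{eq:inc}
\end{align}
Also, $s_k^2\le1-b_{k-1}^2/b_k^2\le2\log(b_k/b_{k-1})$, and $b_k$ is non-decreasing. Therefore
\begin{align}
\sum_{k=m}^n s_k^2&\le2\log\frac{b_n}{b_{m-1}}, \label{eq:log}\\
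\sum_{k=0}^n\frac{g_k^2}{b_k}&\ge\frac{y_{n+1}}{b_n}\ge\sqrt{y_{n+1}}-\epsilon. \label{eq:diss}
\end{align}
We call the coordinate \emph{free} on iterations $m,\dots,n$ if $x_m\ge0$, $b_m\ge1\ge2\epsilon$, and $g_k=x_k$ for these $k$. Then $x_{k+1}=(1-1/b_k)x_k$ is non-negative and non-increasing. Since $x_k(x_k-x_{k+1})$ lies between $\frac12(x_k^2-x_{k+1}^2)$ and $x_k^2-x_{k+1}^2$, from~\eqref{eq:inc} we get
\begin{align}
\tfrac14\,(x_m^2-x_{n+1}^2)\le b_n-b_{m-1}\le2x_m^2. \label{eq:free}
\end{align}
In particular, a coordinate that stays free has a bounded denominator and tends to zero.

\begin{theorem}\label{thm:up}
Consider~\eqref{eq:ada} with $f\in\PL$ and any $h,\epsilon>0$. Let $W=dLh^2\max\{0,\log(Lh/\epsilon)\}$ and $\overline M=2\epsilon+2(\Delta_0+W)/h$.
\begin{enumerate}[(i)]
\item We have $M\le\overline M$ and $\Delta_k\le(1-lh/\overline M)^k\Delta_0+W$ for all $k\ge0$.
\item If $\vartheta=1-Lh/(2\epsilon)>0$, then $M\le2\epsilon+\Delta_0/(h\vartheta)$ and $\Delta_{k+1}\le(1-2lh\vartheta/M)\Delta_k$ for all $k\ge0$.
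\item If $f\in\SC$, then with $\Lambda=2\log(\overline M/\epsilon)$ and $\alpha=1/(16\kappa\sqrt\Lambda)$,
\[
M-\epsilon\le\Big(\sum_{k\ge0}\norm{\nabla f(x_k)}^2\Big)^{1/2}\le\frac{8\Delta_0}{h}+(12\epsilon+6Lh\Lambda)\,d^{1-\alpha}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) follow the standard argument of~\cite{ward,xie,liu}, and we include them for comparison. Part (iii) is new.

\begin{proof}
We rescale so that $h=L=1$, and write $g_k,s_k\in\R^d$ for the gradient and the step. By smoothness,
\begin{align}
\Delta_{k+1}-\Delta_k\le\sum_{i=1}^d\Big(-\frac{g_{k,i}^2}{b_{k,i}}+\frac{s_{k,i}^2}{2}\Big). \label{eq:desc}
\end{align}

\step{Part (i)} The right side of~\eqref{eq:desc} is at most $-\frac12\sum_ig_{k,i}^2/b_{k,i}+e_k$, where $e_k=\frac12\sum_{i:\,b_{k,i}<1}s_{k,i}^2$. By~\eqref{eq:log}, $\sum_ke_k\le W$. Summing over $k$ gives $\sum_{k,i}g_{k,i}^2/b_{k,i}\le2(\Delta_0+W)$, so $M\le\overline M$ by~\eqref{eq:diss}. Assumption~\ref{a3} now gives $\Delta_{k+1}\le(1-l/\overline M)\Delta_k+e_k$. Since $\epsilon+\max\{0,\log(1/\epsilon)\}\ge1$, we have $\overline M\ge2>l$, and iterating proves (i).

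\step{Part (ii)} As $b_{k,i}\ge\epsilon$, the right side of~\eqref{eq:desc} is at most $-\vartheta\sum_ig_{k,i}^2/b_{k,i}$. The two claims follow from~\eqref{eq:diss} and Assumption~\ref{a3}.

\step{Part (iii)} Let $\beta_i=\lim_k\sqrt{y_{k,i}}$. We order the coordinates so that $\beta_1\ge\dots\ge\beta_d$, and put $\beta_i=0$ for $i>d$. Fix $1\le n\le d$, and let $U=\{1,\dots,n\}$ and $V=\{n+1,\dots,d\}$. A subscript $U$ or $V$ denotes the projection onto these coordinates.

Let $x_k^\circ$ minimize $f$ among the points that agree with $x_k$ on $U$. Strong convexity gives $\norm{x_k-x_k^\circ}\le\kappa\norm{g_{k,V}}$, and hence $\norm{\nabla f(x_k^\circ)-g_k}\le\kappa\norm{g_{k,V}}$. The point $x_k^\circ+s_{k,U}$ agrees with $x_{k+1}$ on $U$, so
\[
f(x_{k+1}^\circ)\le f(x_k^\circ+s_{k,U})\le f(x_k^\circ)-\sum_{i\in U}\frac{g_{k,i}^2}{b_{k,i}}+\kappa\norm{g_{k,V}}\norm{s_{k,U}}+\frac12\norm{s_{k,U}}^2 .
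\]
We have $f(x_0^\circ)-f_*\le\Delta_0$, and $\sum_k\norm{s_{k,U}}^2\le n\Lambda$ by~\eqref{eq:log}. We sum over $k$ and apply~\eqref{eq:diss} and the Cauchy-Schwarz inequality. With $Q=\epsilon+\Lambda/2$, this gives
\begin{align}
\sum_{i\le n}\beta_i\le\Delta_0+nQ+\kappa\Big(n\Lambda\sum_{i>n}\beta_i^2\Big)^{1/2}. \label{eq:rev}
\end{align}

Because~\eqref{eq:rev} holds at every scale $n$, it improves itself, in the spirit of Gehring's lemma~\cite{gehring}. Let $z_r=2^r\beta_{2^r}$ for $r\ge0$, and let $Z=\sum_r2^{-\alpha r}z_r$, which is a finite sum. By monotonicity of $\beta_i$, for all $m\ge0$,
\begin{align}
\sum_{i\le2^m}\beta_i\ge\frac12\sum_{r\le m}z_r,\qquad
\Big(\sum_{i\ge2^m}\beta_i^2\Big)^{1/2}\le\sum_{r\ge m}2^{-r/2}z_r. \label{eq:dyad}
\end{align}
Taking $n=\min\{2^m,d\}$ in~\eqref{eq:rev}, we obtain
\[
\frac12\sum_{r\le m}z_r\le\Delta_0+Q\min\{2^m,d\}+\kappa\sqrt\Lambda\sum_{r\ge m}2^{(m-r)/2}z_r .
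\]
We multiply by $2^{-\alpha m}$ and sum over $m\ge0$. Since $\Lambda\ge2\log2>1$, we have $\alpha\le1/16$, and so
\[
\frac1\alpha\le\sum_{m\ge0}2^{-\alpha m}\le\frac2\alpha,\qquad
\sum_{m\ge0}2^{-\alpha m}\min\{2^m,d\}\le\frac{3d^{1-\alpha}}\alpha,\qquad
\sum_{m\ge0}2^{-(1/2-\alpha)m}\le4 .
\]
The result is
\[
\frac{Z}{2\alpha}\le\frac{2\Delta_0+3Qd^{1-\alpha}}{\alpha}+4\kappa\sqrt\Lambda\,Z .
\]
The last term equals $Z/(4\alpha)$, so $Z\le8\Delta_0+12Qd^{1-\alpha}$. Finally, $\sum_k\norm{g_k}^2=\sum_i\beta_i^2\le Z^2$ by~\eqref{eq:dyad} with $m=0$, and $M-\epsilon=\beta_1$.
\end{proof}

When all parameters other than $d$ are fixed, $\Lambda=O(\log d)$. Thus Theorem~\ref{thm:up} gives $M=O(1)$ for $h<2\epsilon/L$. For larger $h$, it gives $M=O(d)$ on $\PL$ and $M=O(d\,e^{-c\sqrt{\log d}})$ on $\SC$, for some $c>0$.

\section{Lower bound under PL inequality}

\begin{theorem}\label{thm:pl}
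Let $\kappa>1$ and $\gamma\in(0,\frac12)$. There are $c>0$ and $d_0$, depending only on $\kappa$ and $\gamma$, with the following property. Let $d\ge d_0$ and $D=cd$. If $0<\epsilon\le(\frac12-\gamma)Lh$ and $0<\Delta\le DLh^2$, then there are a $C^\infty$ function $f\in\PL$, a point $x_0$ with $\Delta_0=\Delta$, and an iteration $k_0$ such that~\eqref{eq:ada} satisfies
\begin{align}
M\ge DLh,\qquad \Delta_k\ge\Delta\ \text{ for }k<k_0,\qquad
\Delta_k\ge DLh^2\,e^{-(k-k_0)/D}\ \text{ for }k\ge k_0. \label{eq:low}
\end{align}
\end{theorem}

\begin{proof}
Choose $\eta\in(0,\gamma]$ with $(1+\eta)/(1-\eta)\le\kappa$, and rescale with $\lambda=L/(1+\eta)$. Then $h=1$ and $\epsilon\le(1-\gamma)/2$. It suffices to construct a function with smoothness constant $1+\eta$ and PL constant $1-\eta$. Since $L/2\le\lambda\le L$, undoing the rescaling only changes $D$ by a constant factor.

We fix two $C^\infty$ functions on $\R$. The function $\phi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\phi'\le2$. The function $\chi$ has compact support, and $\chi(t)=t$ on $[-1,1]$.

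\step{Step-I (the overshoot)} Let $\theta=(\gamma^3/128)^{1/2}$ and $N=\lceil9/\theta^2\rceil$. Let $\xi_k$ be the AdaGrad iterates for the scalar function $\xi^2/2$, started at any $\xi_0\in(0,\theta)$. Each step points towards zero and is shorter than $1$, so $|\xi_k|\le1$. If the denominator ever reaches $1$, then from that iteration on either $\xi_k$ or $-\xi_k$ is free. By~\eqref{eq:free}, the denominator never exceeds $3$. Hence $\sum_k\xi_k^2\le9$, and at most $N$ iterates satisfy $|\xi_k|\ge\theta$.

We have $|\xi_{k+1}|=|1-1/b_k|\,|\xi_k|$. So $|\xi_k|$ increases while $b_k<1/2$, and is non-increasing afterwards. As long as $y_{k+1}\le\gamma^2/16$, we have $b_k\le\frac12-\frac\gamma4$ and thus $|\xi_{k+1}|\ge(1+\gamma)|\xi_k|$. Therefore there is a first $k$ with $y_{k+1}>\gamma^2/16$. For this $k$,
\[
\frac{\gamma^2}{16}<\xi_k^2\sum_{i\ge0}(1+\gamma)^{-2i}\le\frac{2\xi_k^2}{\gamma},
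\]
which means $|\xi_k|>2\theta$.

The interval $[\theta,2\theta]$ contains an open interval $(\theta',\theta'+\delta)$, with $\delta=\theta/(N+1)$, in which no $|\xi_k|$ lies. Define $\varrho(\xi)=\phi((|\xi|-\theta')/\delta)$. This function is $C^\infty$ and vanishes on $[-\theta,\theta]$, and its first two derivatives are bounded in terms of $\gamma$ alone. By the above,
\begin{align}
\varrho'(\xi_k)=0\ \text{ for all }k,\qquad \varrho(\xi_k)=1\ \text{ for }k\in I,\qquad \varrho(\xi_k)=0\ \text{ for }k\notin I, \label{eq:burst}
\end{align}
where $I$ is a non-empty set of at most $N$ consecutive integers. We put $k_0=1+\min I$. Then $|\xi_k|\ge\xi_0$ for $k<k_0$.

\step{Step-II (the function)} For a small $\sigma\in(0,\frac12)$, define
\[
F(u,w,\zeta)=\frac{u^2}2-\sigma N\varrho(u)\chi(w/N)+\frac{r^2}{2},\qquad
r=\zeta-\sigma^3\phi(w/\sigma)\chi'(\zeta).
\]
The middle term of $F$ and its first two derivatives are $O(\sigma)$, and they vanish for $|u|\le\theta$. Moreover, $\nabla r=(0,0,1)+O(\sigma^2)$ and $\nabla^2r=O(\sigma)$, and $r$ is bounded wherever $\nabla^2r\ne0$. Hence, uniformly on $\R^3$ and with constants depending only on $\gamma$,
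\[
F=\frac{(1+O(\sigma))u^2+r^2}{2},\qquad
\nabla F=(u,0,r)+O(\sigma)\sqrt{u^2+r^2},\qquad
\nabla^2F=\operatorname{diag}(1,0,1)+O(\sigma).
\]
We fix $\sigma$ so small that $F\ge r^2/2$ and that $F$ has smoothness constant $1+\eta$ and PL constant $1-\eta$. The minimum of $F$ is $F(0)=0$.

Let $n=\lfloor(d-1)/2\rfloor$. Let $u$ be the mean of the first $n$ coordinates of $x$, let $w$ be the mean of the next $n$, and let $z$ be the last coordinate. Define $f(x)=nF(u,w,z/\sqrt n)$. The linear forms $\sqrt n\,u$, $\sqrt n\,w$ and $z$ are orthonormal, so $f$ has the same smoothness and PL constants as $F$.

\step{Step-III (the iterates)} Start with the first $n$ coordinates equal to $\xi_0$ and the others equal to zero. The initial gap $n\xi_0^2/2$ can be any number in $(0,n\theta^2/2)$. Coordinates of the same group remain equal, and $u_k=\xi_k$ for all $k$ by~\eqref{eq:burst}. For $k<k_0$ we have $w_k=z_k=0$, so $\Delta_k=n\xi_k^2/2\ge\Delta_0$.

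At iteration $k_0-1$ we have $\partial_wF=-\sigma$, so $w_{k_0}=\sigma/(\sigma+\epsilon)\ge\sigma$. While $w\in[\sigma,N]$, we have $\partial_wF=-\sigma\varrho(\xi_k)$. Thus $w$ increases by less than $1$ at each $k\in I$ and is constant otherwise, so it stays in $[\sigma,N]$ for all $k\ge k_0$.

Let $a=\sigma^3\sqrt n$, which exceeds $4$ for large $d$. For $k\ge k_0$ and $0\le z\le a$, we have $\partial_zf=z-a$. So $q_k=a-z_k$ evolves as a free coordinate, from $q_{k_0}=a$. By~\eqref{eq:free}, its denominator satisfies $b_k\ge3a^2/16$ whenever $q_{k+1}<a/2$, which happens eventually. Therefore
\[
M\ge\frac{3a^2}{16},\qquad
\Delta_k\ge\frac{q_k^2}2\ge\frac{a^2}{8}\Big(1-\frac{16}{3a^2}\Big)^{2(k-k_0)}\quad\text{for }k\ge k_0 .
\]
Since $a^2=\sigma^6n$, this proves~\eqref{eq:low} for a small enough $c$.
\end{proof}

Every $h>2\epsilon/L$ satisfies the hypothesis of Theorem~\ref{thm:pl} for some $\gamma$. Together with Theorem~\ref{thm:up}, this shows that the worst-case $M$ on $\PL$ jumps from $O(1)$ to $\Theta(d)$ as $h$ crosses $2\epsilon/L$.

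\section{Lower bound under strong convexity}

\begin{theorem}\label{thm:sc}
Let $\kappa>1$ and $\gamma\in(0,\frac12)$. There are $C>0$ and $d_0$, depending only on $\kappa$ and $\gamma$, with the following property. Let $d\ge d_0$ and
\[
D=d^{\,1-C/\log\log d}.
\]
If $0<\epsilon\le(\frac12-\gamma)Lh$ and $0<\Delta\le DLh^2$, then there are a $C^\infty$ function $f\in\SC$, a point $x_0$ with $\Delta_0=\Delta$, and an iteration $k_0$ such that~\eqref{eq:low} holds. In addition, $\sup_k\norm{x_k-x_*}_\infty\ge h\sqrt D$, where $x_*$ is the minimizer of $f$.
\end{theorem}

\begin{proof}
We keep the rescaling, the functions $\phi,\chi$, and all of Step-I from the proof of Theorem~\ref{thm:pl}. We need a function whose Hessian is everywhere within $\eta$ of the identity. The construction has two constants, a small $\sigma\in(0,\frac12)$ and a large $G\ge14N$, which depend only on $\kappa$ and $\gamma$. Several inequalities below hold for all sufficiently large $T$, with a threshold depending only on $N$. We take $G$ so large that they hold for all $T\ge G$.

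\step{Step-I (the function)} Choose disjoint sets of coordinates $B_0$, $B_1$ and $P$ with
\[
|B_0|=n_0=\lfloor d/3\rfloor,\qquad |B_1|=|P|=n_1=\lfloor\sigma^2n_0/G^2\rfloor .
\]
Further disjoint blocks $B_2,\dots,B_J$, of sizes $n_2,\dots,n_J$, are taken from the pool $P$. Let $u^{(j)}$ be the mean of $x$ over $B_j$, and let $\bar u$ be its mean over $P$. Define
\[
\pi(t)=\phi(t-2)\phi(5-t),\qquad \omega(t)=\phi(2-t),\qquad \chi_A(t)=\frac{A^2}{\sigma}\,\chi\Big(\frac{\sigma t}{A}\Big).
\]
The bump $\pi$ vanishes outside $(2,5)$, equals $1$ on $[3,4]$, is non-increasing on $[3,\infty)$, and has $|\pi'|\le2$. The gate $\omega$ equals $1$ for $t\le1$ and $0$ for $t\ge2$. Also, $\chi_A(t)=At$ for $|t|\le A$. Our function is
\begin{align}
f(x)=\frac12\norm x^2-\sum_{j=0}^J\psi_j(x), \label{eq:f}
\end{align}
where
\begin{align*}
\psi_0&=n_1\,\varrho(u^{(0)})\,\chi_1(\bar u),\qquad\qquad
\psi_1=n_1\,\varrho(u^{(0)})\,\chi_G(u^{(1)}),\\
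\psi_j&=n_j\,\omega\Big(\frac{u^{(j-2)}}{a_{j-2}}\Big)\,\pi\Big(\frac{u^{(j-1)}}{a_{j-1}}\Big)\,\chi_{A_j}(u^{(j)}),\qquad 2\le j\le J,
\end{align*}
and the factor $\omega$ is omitted for $j=2$. We start AdaGrad with the coordinates in $B_0$ equal to $\xi_0$ and all others equal to zero. Coordinates of the same block remain equal. By~\eqref{eq:burst}, $u^{(0)}_k=\xi_k$ for all $k$, and $\nabla\psi_0=\nabla\psi_1=0$ at all iterations outside $I$.

The parameters are chosen recursively, starting from $a_1=1/14$. Once $\psi_0,\dots,\psi_j$ are defined, we run AdaGrad on~\eqref{eq:f} with these terms only. Steps II and III specify an iteration $t_j$ of this run, and $T_j$ denotes the denominator of $B_j$ at that iteration. We then set
\begin{align}
A_{j+1}=120\sqrt{T_j\log T_j},\qquad a_{j+1}=10^{-6}\sqrt{T_j\log T_j},\qquad
n_{j+1}=\Big\lfloor\frac{\sigma^2n_ja_j^2}{A_{j+1}^2}\Big\rfloor. \label{eq:par}
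\end{align}
The recursion stops at the first $j=J$ for which $n_{j+1}=0$.

We prove by induction on $j\in\{1,\dots,J\}$ that $t_j>\max I$ and that the following hold.
\begin{enumerate}[(a)]
\item At iteration $t_j$ we have $u^{(j)}\in[5a_j,6a_j]$. Moreover, $T_j\ge\max\{G,a_j^2\}$.
\item At iteration $t_j$ we have $u^{(i)}\in[0,a_i]$ for $1\le i<j$.
\item For $i>j$, $\nabla\psi_i$ vanishes at all iterates up to and including $t_j$, for any choice of the later parameters with $a_{j+1},a_{j+2},\ldots\ge1$.
\end{enumerate}
By (a) and~\eqref{eq:par}, $a_{j+1}\ge1$ and $n_{j+1}\le n_j/2$. So the recursion stops, and the blocks fit in $P$. By (c), adding the later terms does not change the run up to $t_j$.

\step{Step-II (the first block)} Before iteration $k_0$, only $B_0$ is non-zero. For $k\in I$, each pool coordinate has partial derivative $\bar u-1$, and its first denominator in $I$ is $1+\epsilon$. So during $I$ the pool coordinates remain in $[0,1]$, with denominators in $[1,\sqrt N+1]$. After $I$, a pool coordinate is free until some $\psi_i$ with $i\ge2$ acts on it.

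For $k\in I$, the coordinates of $B_1$ have partial derivative $u^{(1)}-G$. Thus $u^{(1)}$ jumps from $0$ to $G/(G+\epsilon)\ge7a_1$, and then increases to at most $N$. Its denominator lies in $[G,\sqrt NG+1]$. After $I$ it is free, with steps of length at most $N/G\le a_1$. Let $t_1$ be the first iteration after $I$ with $u^{(1)}\le6a_1$. By~\eqref{eq:free},
\begin{align}
G\le T_1\le\sqrt N\,G+1+2N^2, \label{eq:T1}
\end{align}
so (a) holds. Up to $t_1$ we have $u^{(1)}\notin(2a_1,5a_1)$, and $u^{(i)}\le1\le a_i$ for $i\ge2$. So every factor $\pi$ vanishes together with its derivative, which gives (c). Statement (b) is empty for $j=1$.

\step{Step-III (one transfer)} Assume (a)-(c) for some $j<J$. Write
\[
u=u^{(j)},\quad v=u^{(j+1)},\quad a=a_j,\quad T=T_j,\quad A=A_{j+1},\quad a'=a_{j+1},
\]
and count iterations from $t_j$, so that $u_0\in[5a,6a]$ and $v_0\in[0,1]$. We compute the run from $t_j$ as if $\psi_{j+1}$ were the only term in the sum in~\eqref{eq:f}. At the end we check that the other terms have zero gradient along this run.

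By (b), the blocks $B_1,\dots,B_{j-1}$ are free and $u^{(i)}$ stays in $[0,a_i]$ for $1\le i<j$. The gate in $\psi_{j+1}$, if present, then equals $1$ and has zero derivative. The coordinates of $B_{j+1}$ have partial derivative
\[
v_k-p_k,\qquad\text{where }\ p_k=A\,\pi(u_k/a)\in[0,A].
\]
Their denominator is at least $1$, so $v_{k+1}$ lies between $v_k$ and $p_k$. Hence $v_k\in[0,A]$ throughout.

The coordinates of $B_j$ have partial derivative
\[
u_k-\frac{n_{j+1}}{n_j}\,\frac{Av_k}{a}\,\pi'(u_k/a).
\]
By~\eqref{eq:par}, the second term has absolute value at most $2\sigma^2a\le a$, and it vanishes unless $u_k\ge2a$. So this partial derivative lies in $[u_k/2,2u_k]$, and $u_k$ is positive and decreasing. By~\eqref{eq:inc}, the denominator of $B_j$ stays between $T$ and $T+4u_0^2\le145T$. Therefore $u_k-u_{k+1}\le12a/T$ for all $k$, and $u_k-u_{k+1}\ge a/(290T)$ while $u_k\ge a$.

Let $\tau$ be the last iteration with $u_k\ge3a$, and let $\tau'>\tau$ be the first with $u_k\le a$. The step bounds give $\tau'\le1500T$ and
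\[
|p_{k+1}-p_k|\le\nu:=24A/T\le\tfrac12 .
\]
They also show that at least $T/13$ iterations $k\le\tau$ have $u_k\in[3a,4a]$, and hence $p_k=A$. Moreover, $0=p_0\le p_1\le\dots\le p_\tau=A$. In the rest of this step, $b_k$ and $s_k$ denote the denominator and the step of $v$. Note that $b_{-1}\ge1$.

First, we show that
\begin{align}
b_\tau\ge T. \label{eq:frozen}
\end{align}
Otherwise,~\eqref{eq:log} and the Cauchy-Schwarz inequality give $v_k\le1+\sqrt{3000\,T\log T}\le A/2$ for all $k\le\tau$. The iterations with $p_k=A$ then yield $b_\tau^2\ge(T/13)(A/2)^2>T^2$, a contradiction.

Next, we show that $v$ has moved far by the time~\eqref{eq:frozen} holds. Let $m\ge0$ be the first iteration with $s_m\ge0$. Since $p_\tau=A$, we have $m\le\tau$. After $I$ and before $m$, the variable $v$ is non-increasing in $[0,1]$, and its partial derivative lies in $[0,1]$. Thus $b_{m-1}\le\sqrt N+3$ by~\eqref{eq:inc}. From $b_ks_k=p_k-v_k$ we get
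\[
b_{k+1}s_{k+1}=(b_k-1)s_k+p_{k+1}-p_k .
\]
Since $s_0\le0$ and $b_{k+1}\ge b_k\ge1$, induction shows that $s_k\le\nu$ for all $k$, and that $s_k\ge0$ for $m\le k\le\tau$. For $k$ in this range,~\eqref{eq:inc} gives $b_{k-1}\ge(1-2s_k^2)b_k$, and hence $\log(b_k/b_{k-1})\le4s_k^2\le4\nu s_k$. Summing and using~\eqref{eq:frozen},
\begin{align}
v_{\tau+1}\ge\frac1{4\nu}\log\frac{T}{\sqrt N+3}\ge\frac{\log T}{8\nu}=\frac{\sqrt{T\log T}}{23040}\ge40a'. \label{eq:far}
\end{align}

Finally, we show that $v$ barely moves while $p_k$ returns to zero. We have $b_{\tau'}\le\sqrt N+3+A\sqrt{\tau'+1}\le T\log T$. By~\eqref{eq:log},~\eqref{eq:frozen} and the Cauchy-Schwarz inequality,
\[
|v_k-v_{\tau+1}|\le\sqrt{3000\,T\log\log T}\le a'\qquad\text{for }\tau<k\le\tau'.
\]
With~\eqref{eq:far}, this gives $v_k\ge7a'$ for $\tau<k\le\tau'$.

From $\tau'$ onwards, both $u$ and $v$ are free, and $u\le a$. Let $t_{j+1}$ be the first iteration after $\tau'$ with $v\le6a'$. Steps are shorter than $1\le a'$, so $v\ge5a'$ at that iteration. By~\eqref{eq:free}, $T_{j+1}$ is at least $\frac14(49-36)a'^2$ and at most $b_{\tau'}+2A^2$. Thus
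\begin{align}
T_j\sqrt{\log T_j}\le a_{j+1}^2\le T_{j+1}\le3\cdot10^4\,T_j\log T_j=3\cdot10^{16}a_{j+1}^2. \label{eq:grow}
\end{align}
This gives (a) and (b) for $j+1$.

It remains to check the omitted terms between $t_j$ and $t_{j+1}$. In each of them, one factor vanishes together with its derivative.
\begin{itemize}
\item In $\psi_0$ and $\psi_1$ this factor is $\varrho$, because $t_j>\max I$.
\item In $\psi_i$ with $2\le i\le j$ it is $\pi$, because $u^{(i-1)}\le a_{i-1}$.
\item In $\psi_{j+2}$ it is $\omega$ up to iteration $\tau$, because $u\ge3a$. Afterwards it is $\pi$, because $v\ge5a'$.
\item In $\psi_i$ with $i\ge j+3$ it is $\pi$, because $B_{i-1}$ is still free and $u^{(i-1)}\le1\le a_{i-1}$.
\end{itemize}
So the computed run is the true one, and (c) holds for $j+1$.

\step{Step-IV (the Hessian)} Let $E_j=n_ja_j^2$ for $j\ge1$. By~\eqref{eq:par}, $E_j$ is decreasing, and $R_j:=\sqrt{n_j}A_j/\sigma\le\sqrt{E_{j-1}}$ for $j\ge2$. In the orthonormal variables $X_j=\sqrt{n_j}\,u^{(j)}$,
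\[
\psi_j=\sigma R_j^2\;\omega\Big(\frac{X_{j-2}}{\sqrt{E_{j-2}}}\Big)\,\pi\Big(\frac{X_{j-1}}{\sqrt{E_{j-1}}}\Big)\,\chi\Big(\frac{X_j}{R_j}\Big),\qquad j\ge2,
\]
again without $\omega$ for $j=2$. Each variable is divided by a number that is at least $R_j$. Hence $\norm{\nabla^2\psi_j}=O(\sigma)$ everywhere, with an absolute constant. Terms whose indices are congruent modulo $3$ involve disjoint variables, so the Hessian of $\sum_{j\ge2}\psi_j$ is also $O(\sigma)$.

Similarly, $\psi_1=\sigma R^2\varrho(X_0/\sqrt{n_0})\chi(X_1/R)$ with $R=\sqrt{n_1}G/\sigma\le\sqrt{n_0}$. The term $\psi_0$ has the same form, with $1$ in place of $G$ and $\sqrt{n_1}\,\bar u$ in place of $X_1$. So $\norm{\nabla^2f-\mathrm{Id}}=O(\sigma)$ on $\R^d$, with a constant depending only on $\gamma$. We fix $\sigma$ so that this norm is at most $\eta$. All $\psi_j$ vanish near the origin. Thus $x_*=0$, $f_*=0$, and $f(x)\ge\norm x^2/4$.

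\step{Step-V (the number of transfers)} We have $E_1=\Theta(d)$, and $T_1=O(1)$ by~\eqref{eq:T1}. So $J\ge2$ for large $d$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,~\eqref{eq:par} gives $E_{j+1}\ge qE_j$ for $1\le j<J$, where $q=\frac12\sigma^2(10^{-6}/120)^2$.

By~\eqref{eq:grow}, $\log T_j\ge j$, and then $T_J\ge\sqrt{(J-1)!}$. On the other hand, $T_J\le3\cdot10^{16}E_J=O(d)$. Therefore $J=O(\log d/\log\log d)$. The stopping rule $n_{J+1}=0$ means that
\[
120^2\,T_J\log T_J>\sigma^2E_J\ge\sigma^2q^{J-1}E_1 .
\]
It follows that $T_J\ge d^{\,1-O(1/\log\log d)}$. By~\eqref{eq:grow}, the same lower bound holds for $a_J^2$.

For $k<k_0$ we have $\Delta_k=n_0\xi_k^2/2\ge\Delta_0$. The initial gap can be any number in $(0,n_0\theta^2/2)$, which covers the required range for large $d$. By Steps II and III, at each iteration from $k_0$ to $t_J$ some block $j\ge1$ has $u^{(j)}\ge a_j$. At these iterations, $\Delta_k\ge E_J/4\ge a_J^2/4$. After $t_J$, the blocks $B_1,\dots,B_J$ are free by (b), and $B_J$ has denominator at least $T_J$. Altogether,
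\[
M\ge T_J,\qquad \norm{x_{t_J}}_\infty\ge a_J,\qquad
\Delta_k\ge\frac{a_J^2}{4}\Big(1-\frac1{T_J}\Big)^{2(k-k_0)}\quad\text{for }k\ge k_0 .
\]
The theorem follows for a large enough $C$.
\end{proof}

By Theorems~\ref{thm:up} and~\ref{thm:sc}, for $h>2\epsilon/L$ the worst-case $M$ on $\SC$ is $d^{1-o(1)}$. It is nevertheless smaller than the worst-case $M$ on $\PL$ by more than any power of $\log d$.

\begin{remark}
Guarantees for projected AdaGrad on smooth convex functions scale with the squared $\ell_\infty$-diameter of the feasible set~\cite{lpz}. Theorem~\ref{thm:sc} shows what it costs to replace the projection by an assumption that the iterates are bounded. Their squared $\ell_\infty$-diameter can be $d^{1-o(1)}h^2$, even if $x_0$ is arbitrarily close to $x_*$. By~\eqref{eq:low}, the cumulative gap $\sum_k\Delta_k$ is then at least $d^{2-o(1)}Lh^2$.
\end{remark}

\section{AdaGrad with a tuned stepsize}

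The preceding examples require $h>2\epsilon/L$. We now show that smaller stepsizes, including those of~\cite{cb}, do not avoid the dependence on $d$. Fix $\epsilon$ and an initial gap $\Delta>0$. For a class $\mathcal F$ of functions, define
\[
\K(\mathcal F)=\inf_{h>0}\ \sup_{f\in\mathcal F,\ x_0:\,\Delta_0=\Delta}\ \inf\{k:\Delta_k<\Delta/4\}.
\]
Here the stepsize may depend on $L$, $l$, $d$, $\Delta$ and $\epsilon$.

Some restriction on $\epsilon$ is necessary, because~\eqref{eq:ada} with $h=\epsilon/L$ tends to gradient-descent as $\epsilon\to\infty$. We assume $\epsilon\le\epsilon_0:=\sqrt{L\Delta/d}$. Since $\norm{\nabla f(x_0)}^2\le2L\Delta$, a stabilizer much larger than $\epsilon_0$ would exceed most coordinates of the initial gradient.

\begin{theorem}\label{thm:tuned}
Let $\kappa>1$. There are positive $c$, $C$ and $d_0$, depending only on $\kappa$, such that the following hold for $d\ge d_0$ and $0<\epsilon\le\epsilon_0$.
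\begin{enumerate}[(i)]
\item $cd\le\K(\PL)\le Cd\,(1+\log(\epsilon_0/\epsilon))$.
\item $\K(\SC)\ge d^{\,1-C/\log\log d}$. If also $\epsilon\ge\epsilon_0/d$, then $\K(\SC)\le d\,e^{-c\sqrt{\log d}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds, take $\gamma=1/4$, and take $D$ from Theorem~\ref{thm:pl} for $\PL$ and from Theorem~\ref{thm:sc} for $\SC$. Both theorems remain true when $D$ is decreased, so we may assume $1\le D\le d/16$. Consider any $h>0$.

\step{Case-I} Suppose $DLh^2\ge\Delta$. Then $\epsilon^2\le L\Delta/d\le(Lh/4)^2$, so the relevant theorem applies. By~\eqref{eq:low}, $\Delta_k\ge\Delta/e$ for all $k\le D$.

\step{Case-II} Suppose $DLh^2<\Delta$. Take $f(x)=L\norm x^2/2$, with $x_0$ on the first axis. After rescaling to $h=L=1$, the first coordinate starts at a value $a>\sqrt{2D}>1$. It stays non-negative and non-increasing, so its step at iteration $k$ has length at most $1/\sqrt{k+1}$. Hence its value at iteration $k$ is at least $a-2\sqrt k$, and $\Delta_k\ge\Delta/4$ for all $k\le D/8$.

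\medskip
The two cases give $\K\ge D/8$, which proves both lower bounds.

For the upper bound in (i), let $\Lambda_0=1+\log(\epsilon_0/\epsilon)$ and choose $h$ with $Lh^2=\Delta/(8d\Lambda_0)$. Then $Lh=\epsilon_0/\sqrt{8\Lambda_0}$, so $W\le\Delta/8$ and $\overline M/(lh)=O(\kappa d\Lambda_0)$. The claim follows from Theorem~\ref{thm:up}(i).

For the upper bound in (ii), let $D'=d\exp(-\sqrt{\log d}/(40\kappa))$ and choose $h$ with $Lh^2=\Delta/D'$. After rescaling to $h=L=1$, we have $\Delta=D'$ and $d^{-3/2}\le\epsilon\le1$. For large $d$, this gives $\overline M\le d^{3/2}$, $\Lambda\le6\log d$ and $d^{1-\alpha}\le D'$. By Theorem~\ref{thm:up}(iii) and Assumption~\ref{a3}, $\sum_k\Delta_k=O(\kappa D'^2\log^2d)$. So only $O(\kappa D'\log^2d)$ iterations can have $\Delta_k\ge D'/4$. The claim follows for any $c<1/(40\kappa)$.
\end{proof}

\begin{remark}
Gradient-descent with stepsize $1/L$ satisfies $\Delta_{k+1}\le(1-1/\kappa)\Delta_k$ on $\PL$~\cite{karimi}. For AdaGrad-Norm, the proof of Theorem~\ref{thm:up}(i) applies with $d$ replaced by $1$ in $W$. At $\epsilon=\epsilon_0$, the tuned iteration count on $\PL$ is therefore $O(1)$ for gradient-descent, $O(\log d)$ for AdaGrad-Norm, and $\Theta(d)$ for AdaGrad.
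\end{remark}

\section{Summary}

We determined how far the linear convergence guarantee of~\cite{cb} for AdaGrad can be improved in its dependence on the dimension. Its denominator bound can be made independent of $d$ for $h<2\epsilon/L$, and for no stepsize above $2\epsilon/L$. Above this threshold, the worst case is $\Theta(d)$ under the PL inequality. Under strong convexity it is $d^{1-o(1)}$ but $o(d)$. These statements hold at every condition number larger than one, and with a small stabilizer no tuning of the stepsize removes the corresponding number of iterations. The exact size of the $o(1)$ term, and the worst case over quadratic functions, remain open.

\begin{thebibliography}{99}

\bibitem{besancon}
M.~Besan\c con and T.~Q. Le.
On the iterate convergence of AdaGrad for generalized smooth convex optimization.
arXiv:2608.00482, 2026.

\bibitem{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
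Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184, 2020.

\bibitem{cb}
K.~Chakrabarti and M.~Baranwal.
A methodology establishing linear convergence of adaptive gradient methods under PL inequality.
arXiv:2407.12629, 2024.

\bibitem{duchi}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{gehring}
F.~W. Gehring.
The $L^p$-integrability of the partial derivatives of a quasiconformal mapping.
\emph{Acta Mathematica}, 130, 1973.

\bibitem{jiang}
R.~Jiang, D.~Maladkar, and A.~Mokhtari.
Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization.
arXiv:2406.04592, 2024.

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak-\L ojasiewicz condition.
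In \emph{ECML PKDD}, 2016.

\bibitem{lpz}
Y.~Liu, R.~Pan, and T.~Zhang.
AdaGrad under anisotropic smoothness.
arXiv:2406.15244, 2024.

\bibitem{liu}
Z.~Liu, T.~D. Nguyen, A.~Ene, and H.~L. Nguyen.
On the convergence of AdaGrad(Norm) on $\R^d$: Beyond convexity, non-asymptotic rate and acceleration.
In \emph{ICLR}, 2023. arXiv:2209.14827.

\bibitem{mcmahan}
H.~B. McMahan and M.~Streeter.
Adaptive bound optimization for online convex optimization.
In \emph{COLT}, 2010.

\bibitem{traore}
C.~Traor\'e and E.~Pauwels.
Sequential convergence of AdaGrad algorithm for smooth convex optimization.
\emph{Operations Research Letters}, 49, 2021. arXiv:2011.12341.

\bibitem{ward}
R.~Ward, X.~Wu, and L.~Bottou.
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{xie}
Y.~Xie, X.~Wu, and R.~Ward.
Linear convergence of adaptive stochastic gradient descent.
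In \emph{AISTATS}, 2020. arXiv:1908.10525.

\end{thebibliography}

\end{document}
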